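\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Splitting One Factor from a Gaussian Product Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $(X_1,\dots,X_n)$ be a centered Gaussian random vector and $W=\prod_{j=2}^n|X_j|^{\alpha_j}$ with $\alpha_j>0$. Russell and Sun proved that $E[|X_1|^pW]\ge E[|X_1|^p]E[W]$ when all exponents are even integers and all correlations are nonnegative. We study how much of this inequality survives without these assumptions. First, we prove that if at most $k$ of $X_2,\dots,X_n$ are correlated with $X_1$, then $E[|X_1|^pW]\ge \Lambda^{-kp/4}E[|X_1|^p]E[W]$ for every $p>0$, where $\Lambda=4.5911\ldots$ solves $(\Lambda-1)\log(\Lambda-1)=\Lambda$. Second, we show that for even $k$ and $n\ge k+2$ this is the best constant that does not depend on the $\alpha_j$. It follows that the best such constant in dimension $n$ decays at the exact exponential rate $\Lambda^{-np/4}$. Third, we show that for $n=3$ and $p=2$ the best constant is $1/2$.
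\end{abstract}

\section{Introduction}

Absolute values of jointly Gaussian variables tend to be large together, and product moments give one way to measure this tendency. The Gaussian product inequality (GPI) states that
\begin{equation}\label{GPI}
E\left[\prod_{j=1}^{n}|X_j|^{\alpha_j}\right]\ge \prod_{j=1}^{n}E[|X_j|^{\alpha_j}]
\end{equation}
for every centered Gaussian random vector $(X_1,\dots,X_n)$ and all $\alpha_j>0$. Frenkel \cite{Fr} proved it when all exponents equal $2$, and Li and Wei \cite{LW} conjectured the general form. After progress in dimension three, including \cite{LHS,RS,RS2,HMP}, it was proved in full by Ouimet and Greaves \cite{OG}.

A stronger statement compares the whole product with two sub-products. In \cite[Lemma 2.3]{RS}, Russell and Sun showed that if all correlations are nonnegative, then for $m_j\in\mathbb{N}$ and $1\le i<n$,
\begin{equation}\label{block}
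E\left[\prod_{j=1}^{n}X_j^{2m_j}\right]\ge E\left[\prod_{j=1}^{i}X_j^{2m_j}\right]E\left[\prod_{j=i+1}^{n}X_j^{2m_j}\right].
\end{equation}
Wei \cite{We} had obtained the analogue for exponents in $(-1,0)$ and arbitrary correlations. Edelmann et al. \cite{ERR} extended (\ref{block}) to multivariate gamma distributions. They also showed that, without the sign condition, (\ref{block}) fails already for three squares. Zhao \cite[Section 14.5]{Zh} treated real exponents for nonnegatively correlated triples.

The main part of \cite{RS} concerns the inequality
\begin{equation}\label{three}
E[X_1^{2}X_2^{2m_2}X_3^{2m_3}]\ge E[X_1^{2}]E[X_2^{2m_2}]E[X_3^{2m_3}],
\end{equation}
which Russell and Sun recast as an improved Cauchy-Schwarz inequality for $(X_2,X_3)$. The right-hand side of (\ref{three}) ignores the dependence between $X_2$ and $X_3$. For a fixed nonzero correlation and large $m_2=m_3$, the joint moment $E[X_2^{2m_2}X_3^{2m_3}]$ is exponentially larger than the product of the marginal moments. One would like to keep the joint moment, as in (\ref{block}), while allowing arbitrary correlations, as in (\ref{three}). By \cite{ERR}, this costs a constant factor. This leads to the following problem.

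\begin{prob}\label{prob}
Let $n\ge3$ and $p>0$. Find the largest constant $\kappa_n(p)$ such that
\begin{equation}\label{split}
E\left[|X_1|^p\prod_{j=2}^{n}|X_j|^{\alpha_j}\right]\ge \kappa_n(p)\,E[|X_1|^p]\,E\left[\prod_{j=2}^{n}|X_j|^{\alpha_j}\right]
\end{equation}
for all centered Gaussian random vectors $(X_1,\dots,X_n)$ and all $\alpha_2,\dots,\alpha_n>0$.
\end{prob}

The exponents are unbounded, so it is not obvious that $\kappa_n(p)$ is positive, and we know of no earlier positive lower bound. The answer is governed by the number $\Lambda=4.5911\ldots$ defined by
\begin{equation}\label{Lambda}
(\Lambda-1)\log(\Lambda-1)=\Lambda,\qquad \Lambda>2.
\end{equation}

In Section 3, we prove that (\ref{split}) holds with the constant $\Lambda^{-kp/4}$ whenever at most $k$ of $X_2,\dots,X_n$ are correlated with $X_1$ (see Theorem \ref{main} below). This comes from a comparison of distribution functions, which also gives the opposite inequality for $-1<p<0$. In Section 4, we construct examples with even integer exponents which show that the constant is optimal for even $k$ and $n\ge k+2$. This determines $\kappa_n(p)$ up to a factor $(\Lambda/2)^{p/2}$, and in particular
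$$
\lim_{n\to\infty}\kappa_n(2)^{1/n}=\Lambda^{-1/2}=0.4667\ldots
$$
(see Theorem \ref{sharp} below). In Section 5, we return to the setting of (\ref{three}) and prove that $\kappa_3(2)=1/2$ (see Theorem \ref{half} below). We do not determine the other values of $\kappa_n(p)$ exactly, nor the optimal constant for odd $k$. Section 2 contains three lemmas from real and complex analysis that are needed for the lower bound.

\section{Preliminary results}

All Gaussian components $X_j$ are real and have positive variance. We write $\HH$ for the open upper half-plane and $|\Gamma|$ for the Lebesgue measure of $\Gamma\subset\RR$. Logarithms on $\HH$ take their principal values, and $\log0=-\infty$.

The function $(y-1)\log(y-1)-y$ increases on $(2,\infty)$ and equals $-1$ at $y=1+e$. Hence (\ref{Lambda}) has a unique solution, and $\Lambda>1+e$. The tangent to the concave function $\log(y-1)$ at $y=\Lambda$ passes through the origin, so
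\begin{equation}\label{tangent}
(\Lambda-1)\log|1-y|\le y,\qquad y\ge0.
\end{equation}

\begin{lem}\label{halfline}
Let $m\ge0$ and $\psi(t)=-t+d+\sum_{j=1}^m\beta_j\log|t-b_j|$, where $\beta_j>0$, $d\in\RR$ and $b_1<\dots<b_m$. If $\psi(t)\le\psi(x)$ for all $t\ge x$, then $-\psi'(x)\le\Lambda^m$.
\end{lem}

\pf We use induction on $m$. The case $m=0$ is trivial. Let $m\ge1$ and $L=\Lambda^{m-1}$. We may assume that $x=0$ and $\psi(0)=0$. Write $b=b_1$, $\beta=\beta_1$ and
$$
\psi(t)=g(t)+\beta\log\left|1-\frac tb\right|,\qquad g(t)=-t+\sum_{j=2}^m\beta_j\log\left|1-\frac t{b_j}\right|.
$$
Then $-\psi'(0)=-g'(0)+\beta/b$. If $b<0$, then $g\le\psi\le0$ on $[0,\infty)$, and the induction hypothesis gives $-\psi'(0)\le-g'(0)\le L$. So assume that $b>0$. Note that $g$ decreases on $(-\infty,b)$.

The function $g^*(t)=\max_{s\ge t}g(s)$ is finite and continuous. If $g^*(t)>g(t)$, then $g^*$ is constant near $t$. If $g^*(t)=g(t)$, then its lower right Dini derivative at $t$ is at least $g'(t)$, and $g'(t)\ge-L$ by the induction hypothesis. Hence
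\begin{equation}\label{lip}
g^*(t)\ge g^*(s)-L(t-s),\qquad s\le t.
\end{equation}
Since $\psi\le0$ on $[0,\infty)$ and $\log(t/b-1)$ increases for $t>b$, we also have
\begin{equation}\label{upper}
\beta\log(t/b-1)\le-g^*(t),\qquad t>b.
\end{equation}
Put $D=g^*(0)\ge0$.

Suppose first that $D=0$. Then $-g'(0)\le L$. Taking $s=0$ and $t=\Lambda b$ in (\ref{lip}) and (\ref{upper}), we get $\beta\log(\Lambda-1)\le L\Lambda b$, that is, $\beta/b\le(\Lambda-1)L$. Thus $-\psi'(0)\le\Lambda L$.

Suppose now that $D>0$. Then $g^*(b)=D$. Taking $s=b$ and $t=(1+e)b$, we get
\begin{equation}\label{case2}
\beta/b\le eL-D/b.
\end{equation}
Choose $\delta>0$ with $g(-\delta)=D$. The induction hypothesis applies at $-\delta$, so $-g'(-\delta)\le L$. Using $b_j\ge b$ and $y/(1+y)\le\log(1+y)$, we obtain
$$
-g'(0)+g'(-\delta)=\sum_{j=2}^m\frac{\beta_j}{b_j}\cdot\frac{\delta}{b_j+\delta}
\le\frac1b\sum_{j=2}^m\beta_j\log\left(1+\frac{\delta}{b_j}\right)\le\frac Db.
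$$
Together with (\ref{case2}), this gives $-\psi'(0)\le(1+e)L<\Lambda L$.\eop

The next lemma will let us combine two one-sided estimates. It is an instance of the length-area method of Gr\"otzsch (cf. \cite[Chapter 4]{Ah}).

\begin{lem}\label{area}
Let $l<r$, and let $T_1,T_2:\HH\to\HH$ be injective holomorphic maps such that $T_1(z)\ne-\overline{T_2(w)}$ for all $z,w\in\HH$. Suppose that each $T_i$ is bounded on bounded sets, satisfies $T_i(z)^2/z\to2$ as $z\to\infty$, and extends holomorphically near $0$ with real Taylor coefficients and $T_i'(0)>0$. If $T_1(0)=r$ and $T_2(0)=-l$, then
$$
(r-l)^2\,T_1'(0)\,T_2'(0)\ge4.
$$
\end{lem}

\pf The polynomial $P(w)=(w-l)(w-r)/2$ is injective and has no zero in $\HH$. Define $F_1=P(T_1)$ and $F_2=P(-T_2)$. These maps are injective and have no zero in $\HH$, and $F_1(\HH)$ is disjoint from the complex conjugate of $F_2(\HH)$. Moreover,
$$
\lim_{z\to\infty}\frac{F_i(z)}{z}=1,\qquad \lim_{z\to0}\frac{F_i(z)}z=d_i:=\frac{(r-l)T_i'(0)}2.
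$$
The points of $\HH$ near $r$ are values of $T_1$ at points near $0$, and the points of $\HH$ near $l$ are values of $-\overline{T_2}$ at points near $0$. By injectivity and disjointness, $F_i(z)\to0$ forces $z\to0$. Hence $|F_i(z)/z|$ lies between two positive constants on $\HH$.

Let $A_i=\{z\in\HH:1/(d_iR)<|z|<R\}$, and let $R\to\infty$. By the preceding paragraph,
$$
F_i(A_i)\subset\{w:(1-o(1))/R\le|w|\le(1+o(1))R\}.
$$
Let $\nu$ be the planar measure with density $|z|^{-2}$, and put $u_i=|zF_i'(z)/F_i(z)|$. A change of variables and disjointness give
$$
\sum_{i=1}^2\int_{A_i}u_i^2\,d\nu=\sum_{i=1}^2\nu(F_i(A_i))\le4\pi\log R+o(1).
$$
Along each radial segment crossing $A_i$, the increment of $\log|F_i|$ is $2\log R+o(1)$, uniformly in the direction. Thus $\int_{A_i}u_i\,d\nu\ge2\pi\log R+o(1)$. Finally, $\nu(A_i)=2\pi\log R+\pi\log d_i$. Therefore,
$$
0\le\sum_{i=1}^2\int_{A_i}(u_i-1)^2\,d\nu\le\pi\log(d_1d_2)+o(1),
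$$
and $d_1d_2\ge1$.\eop

For $k\ge0$, denote by $\mathcal G_k$ the class of functions
\begin{equation}\label{class}
\phi(t)=-\frac{t^2}2+bt+d+\sum_{j=1}^k\beta_j\log|t-a_j|,\qquad t\in\RR,
\end{equation}
with $b,d\in\RR$, $\beta_j>0$ and $a_1<\dots<a_k$. Put $a_0=-\infty$, $a_{k+1}=\infty$ and $J_j=(a_j,a_{j+1})$. On each $J_j$, the function $\phi$ is strictly concave and tends to $-\infty$ at both ends. Define
$$
\Phi(z)=-\frac{z^2}2+bz+d+\sum_{j=1}^k\beta_j\log(z-a_j),\qquad z\in\HH,
$$
and
\begin{equation}\label{data}
y_j=\pi\sum_{i>j}\beta_i,\qquad h_j=\max_{J_j}\phi,\qquad 0\le j\le k.
\end{equation}
On $J_j$, the boundary values of $\Phi$ have real part $\phi$ and imaginary part $y_j$.

Given $y_0>\dots>y_k=0$ and real numbers $h_0,\dots,h_k$, the {\it comb} with heights $y_j$ and tips $h_j$ is the slit plane
$$
\Omega=\mathbb{C}\setminus\bigcup_{j=0}^k\{w:{\rm Im}\,w=y_j,\ {\rm Re}\,w\le h_j\}.
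$$
The two sides of a slit are regarded as different parts of the boundary. The next lemma is classical in nature; see \cite{EY} for a survey of comb maps and their use in extremal problems.

\begin{lem}\label{comb}
(i) For $\phi\in\mathcal G_k$, the function $\Phi$ maps $\HH$ conformally onto the comb $\Omega$ given by (\ref{data}). Every comb with $k+1$ slits arises in this way.

\noindent (ii) Let $0\le q\le k$. There is a conformal map of $\HH$ onto $\Omega\cap\{{\rm Im}\,w<y_q\}$ of the form
$$
\Psi(z)=-z+d'+\sum_{j=q+1}^k\beta_j\log(z-b_j),\qquad d'\in\RR,\quad b_{q+1}<\dots<b_k.
$$
With $b_{k+1}=\infty$, it maps $(-\infty,b_{q+1})$ onto the line ${\rm Im}\,w=y_q$, and the maximum of ${\rm Re}\,\Psi$ on $(b_j,b_{j+1})$ is $h_j$ for $j>q$.

\noindent (iii) Let $G$ be either $\Psi$ or a map as in (i) onto a comb contained in $\Omega$ with the same heights. Then $T=\Phi^{-1}\circ G$ has a continuous finite extension to $\HH\cup\RR$, and $T(z)\to\infty$ as $z\to\infty$.
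\end{lem}

\pf Since ${\rm Im}\,\Phi'<0$ on the convex set $\HH$, the map $\Phi$ is injective. It extends continuously to the boundary as a map into the Riemann sphere, and its finite boundary values fill exactly the slits. Hence its image is $\Omega$.

Conversely, a comb is a polygon with angle $2\pi$ at each tip, with angle $0$ at the infinite left end of each channel between consecutive heights, and with one further vertex at infinity. The same is true of the domain in (ii). Choose a Riemann map from $\HH$ that sends $\infty$ to this further vertex. By the Schwarz-Christoffel formula (cf. \cite[Chapter 2]{DT}), its derivative is a constant $C$ times a quotient of monic polynomials. It has a simple zero at the preimage of each tip and a simple pole at the preimage of each channel end. A comb has $k+1$ tips and $k$ channels, while the domain in (ii) has $k-q$ of each.

As $t\to+\infty$, the image of $t$ moves to the left at height $0$. So $C<0$, and after a dilation of $\HH$ we have $C=-1$. Expanding in partial fractions and integrating gives the stated forms. The coefficient of each logarithm is the width of the corresponding channel divided by $\pi$, and the additive constant is real because $y_k=0$. This proves (i) and (ii).

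For (iii), each of these maps is a homeomorphism from $\HH\cup\RR\cup\{\infty\}$ onto its polygon with the sides and vertices attached. The inclusion $G(\HH)\subset\Omega$ extends continuously to these closed polygons. It sends finite points to finite points, each channel end to the end of the same channel, and the further vertex to the further vertex.\eop

\section{Level set inequality and proof of the splitting inequality}

In this section, we show that a probability density $e^\phi$ with $\phi\in\mathcal G_k$ is no more concentrated than a Gaussian density with variance $\Lambda^{-k/2}$. The splitting inequality will then follow by conditioning. We begin with the slopes at the two outer ends of a level set.

\begin{lem}\label{slopes}
Let $\phi\in\mathcal G_k$ and $l<r$. Suppose that $\phi(l)=\phi(r)>-\infty$, that $\phi'(l)>0>\phi'(r)$, and that $\phi\le\phi(r)$ outside $[l,r]$. Then,
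$$
|\phi'(l)\phi'(r)|\le\frac{\Lambda^k(r-l)^2}4.
$$
\end{lem}

\pf Let $l\in J_i$ and $r\in J_q$, so that $i\le q$. Take $\Psi$ from Lemma \ref{comb}(ii), and write $\psi={\rm Re}\,\Psi$ on $\RR$. After a real translation of the variable, we have $0<b_{q+1}$ and $\Psi(0)=\Phi(r)$. The function $\psi$ has a negative derivative on $(-\infty,b_{q+1})$, and $h_j\le\phi(r)$ for $j>q$. Hence $\psi\le\psi(0)$ on $[0,\infty)$, and Lemma \ref{halfline} gives $0<-\psi'(0)\le\Lambda^{k-q}$.

Define $T_1=\Phi^{-1}\circ\Psi$. Its image is $\{z\in\HH:{\rm Im}\,\Phi(z)<y_q\}$. By Lemma \ref{comb}(iii), it is bounded on bounded sets and tends to infinity at infinity. Since $\Phi(z)\sim-z^2/2$ and $\Psi(z)\sim-z$, we get $T_1(z)^2/z\to2$. Both $\phi'(r)$ and $\psi'(0)$ are negative, so $\Phi$ near $r$ and $\Psi$ near $0$ map upper half-neighborhoods onto lower half-neighborhoods of the same point. Thus $T_1$ extends holomorphically near $0$, is real on the real axis there, and satisfies
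$$
T_1(0)=r,\qquad 0<T_1'(0)=\frac{\psi'(0)}{\phi'(r)}\le\frac{\Lambda^{k-q}}{|\phi'(r)|}.
$$

Apply the same construction to $\tilde\phi(t)=\phi(-t)$ at the point $-l$, which has $i$ singularities of $\tilde\phi$ to its right. We obtain a map $T_2$ with
$$
T_2(0)=-l,\qquad 0<T_2'(0)\le\frac{\Lambda^{i}}{|\phi'(l)|}.
$$
The comb map of $\tilde\phi$ satisfies ${\rm Im}\,\tilde\Phi(z)=y_0-{\rm Im}\,\Phi(-\bar z)$. So the image of $-\overline{T_2}$ is $\{z\in\HH:{\rm Im}\,\Phi(z)>y_i\}$. Since $y_i\ge y_q$, this set is disjoint from $T_1(\HH)$. The assertion now follows from Lemma \ref{area}.\eop

A level set of $\phi$ may have many components. We handle the outer ones by shortening the corresponding slits. The comparison in Step 1 below is a half-plane form of L\"owner's lemma (cf. \cite[Chapter 1]{Ah}).

\begin{pro}\label{level}
Let $\phi\in\mathcal G_k$, $l<r$ and $\phi(l)=\phi(r)=c>-\infty$. For $s>0$, put $\Gamma=[l,r]\cup\{\phi\ge c-s\}$. Then,
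$$
|\Gamma|^2\ge(r-l)^2+8\Lambda^{-k/2}s.
$$
\end{pro}

\pf {\it Step 1.}\ \ Let $l\in J_i$ and $r\in J_q$. Let $\Omega_*\supset\Omega$ be the comb with the same heights as $\Omega$ and with tips
$$
h_j^*=\begin{cases}h_j,& i\le j\le q,\\ \min(h_j,c-s),&\text{otherwise}.\end{cases}
$$
Let $\phi_*\in\mathcal G_k$ correspond to $\Omega_*$, with comb map $\Phi_*$ and intervals $J_j^*$. Define $T=\Phi_*^{-1}\circ\Phi:\HH\to\HH$. By Lemma \ref{comb}(iii), $T$ is continuous on $\HH\cup\RR$ and $T(z)^2/z^2\to1$ at infinity.

The set
$$
A=\bigcup_{j<i\ {\rm or}\ j>q}\{t\in J_j:\phi(t)\ge c-s\}
$$
is a compact subset of $\Gamma\setminus[l,r]$. For $t\in\RR\setminus A$, the boundary point of $\Omega$ corresponding to $t$ is also a boundary point of $\Omega_*$. Shortening the slits does not change the order of these points along the boundary. Hence, on $\RR\setminus A$, the function $T$ is real and strictly increasing, sends $J_j\setminus A$ into $J_j^*$, and satisfies $\phi_*\circ T=\phi$.

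Since ${\rm Im}\,T$ is continuous up to $\RR$ and vanishes on $\RR\setminus A$, the Nevanlinna representation of $T$ reads
$$
T(z)=\gamma z+\gamma'+\frac1\pi\int_A\frac{{\rm Im}\,T(x)}{x-z}\,dx,\qquad \gamma\ge0,\ \gamma'\in\RR.
$$
The behavior at infinity forces $\gamma=1$. Thus $T'\ge1$ on $\RR\setminus A$, and $T(R)-T(-R)=2R+o(1)$ as $R\to\infty$.

Put $l_*=T(l)$, $r_*=T(r)$ and $\Gamma_*=[l_*,r_*]\cup\{\phi_*\ge c-s\}$. For large $R$, the map $T$ sends $[-R,R]\setminus\Gamma$ injectively into $[T(-R),T(R)]\setminus\Gamma_*$. So $2R-|\Gamma|\le2R+o(1)-|\Gamma_*|$. Since also $T'\ge1$ on $[l,r]$, we obtain
\begin{equation}\label{compare}
|\Gamma_*|\le|\Gamma|,\qquad r_*-l_*\ge r-l.
\end{equation}

\noindent{\it Step 2.}\ \ For $c-s\le u\le c$, let $l(u)$ be the smallest solution of $\phi_*=u$ in $J_i^*$, and let $r(u)$ be the largest solution in $J_q^*$. The function $D(u)=r(u)-l(u)$ is continuous, and $D(c)\ge r_*-l_*$. By concavity, $[l(c-s),r(c-s)]\subset\Gamma_*$, so $D(c-s)\le|\Gamma_*|$.

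For $c-s<u<c$, the choice of the $h_j^*$ ensures that Lemma \ref{slopes} applies to $\phi_*$, $l(u)$ and $r(u)$. Hence
$$
-D'(u)=\frac1{|\phi_*'(l(u))|}+\frac1{|\phi_*'(r(u))|}\ge\frac{2}{\sqrt{|\phi_*'(l(u))\phi_*'(r(u))|}}\ge\frac{4\Lambda^{-k/2}}{D(u)}.
$$
Integration gives $D(c-s)^2\ge D(c)^2+8\Lambda^{-k/2}s$. Together with (\ref{compare}), this proves the proposition.\eop

\begin{cor}\label{oned}
Let $\xi$ have probability density $f=e^{\phi}$ with $\phi\in\mathcal G_k$, and let $U\sim N(0,1)$. Then,
$$
P(|\xi-a|>x)\ge P(\Lambda^{-k/4}|U|>x),\qquad a\in\RR,\ x\ge0.
$$
\end{cor}

\pf Put $\lambda=\Lambda^{-k/2}$ and
$$
m(x)=\inf_{a\in\RR}P(|\xi-a|>x),\qquad S(x)=\int_x^\infty e^{-t^2/(2\lambda)}\,dt.
$$
Since $f$ is bounded and continuous, $m$ is Lipschitz and $m(0)=1$. Let $x>0$ be a point where $m$ is differentiable. The infimum is attained at some $a$, and differentiation in $a$ gives $f(a-x)=f(a+x)=:v$. The function $x'\mapsto P(|\xi-a|>x')-m(x')$ has a minimum at $x$, so $m'(x)=-2v$.

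If $v>0$, then Fubini's theorem and Proposition \ref{level} give
\begin{eqnarray*}
m(x)&\ge&\int_0^\infty\left|\{f\ge ve^{-s}\}\setminus[a-x,a+x]\right|\,ve^{-s}\,ds\\
&\ge&2v\int_0^\infty\left(\sqrt{x^2+2\lambda s}-x\right)e^{-s}\,ds\ =\ 2v\,e^{x^2/(2\lambda)}S(x).
\end{eqnarray*}
The resulting bound is trivial if $v=0$. Thus $m'S-mS'\ge0$ almost everywhere, and $m/S$ is nondecreasing. Therefore, $m(x)\ge S(x)/S(0)=P(\sqrt\lambda\,|U|>x)$.\eop

\begin{thm}\label{main}
Let $(X_1,\dots,X_n)$ be a centered Gaussian random vector such that $E[X_1X_j]\ne0$ for at most $k$ indices $j\ge2$. Let $\alpha_2,\dots,\alpha_n>0$ and $W=\prod_{j=2}^n|X_j|^{\alpha_j}$. Then,
\begin{equation}\label{tail}
E[1_{\{|X_1|>x\}}W]\ge P(\Lambda^{-k/4}|X_1|>x)\,E[W],\qquad x\ge0.
\end{equation}
Consequently,
\begin{eqnarray}
E[|X_1|^pW]&\ge&\Lambda^{-kp/4}E[|X_1|^p]E[W],\qquad p>0,\label{pos}\\
E[|X_1|^pW]&\le&\Lambda^{-kp/4}E[|X_1|^p]E[W],\qquad -1<p<0.\label{neg}
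\end{eqnarray}
In particular, these inequalities always hold with $k=n-1$.
\end{thm}

\pf We may assume that $E[X_1^2]=1$. Write $X_j=c_jX_1+Y_j$, where $c_j=E[X_1X_j]$ and $Y=(Y_2,\dots,Y_n)$ is independent of $X_1$. Then
$$
W=C(Y)\prod_{j\ge2:\,c_j\ne0}|X_1+Y_j/c_j|^{\alpha_j},
$$
where $C(Y)>0$ almost surely. Given $Y$, the standard Gaussian density weighted by $W$ is therefore proportional to $e^\phi$, with $\phi\in\mathcal G_{k'}$ for some $k'\le k$. By Corollary \ref{oned},
$$
E[1_{\{|X_1|>x\}}W\,|\,Y]\ge P(\Lambda^{-k/4}|X_1|>x)\,E[W\,|\,Y].
$$
Taking expectations gives (\ref{tail}). Integrating (\ref{tail}) against $px^{p-1}dx$ gives (\ref{pos}). For (\ref{neg}), subtract both sides of (\ref{tail}) from $E[W]$ and integrate against $|p|x^{p-1}dx$.\eop

\begin{rem}
Lan et al. \cite[Theorem 2]{LOS} proved an opposite inequality with constant $1$ in which $W$ is replaced by a convex function of $(X_2,\dots,X_n)$. A product of powers is in general not convex. Inequality (\ref{neg}) covers all such products, and the next section shows that its exponentially large constant is needed.
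\end{rem}

\section{Construction of examples and optimality for even $k$}

Call $\phi\in\mathcal G_k$ {\it peaked} if its coefficients $\beta_j$ are rational, $\phi(0)=0$, and $\phi(t)<0$ for $t\ne0$. Write $K(\phi)=-\phi''(0)\ge1$. For a peaked function, $\phi(t)/t^2$ is negative and upper semicontinuous on $\RR\setminus\{0\}$, and it has negative limits at $0$ and $\pm\infty$. So there is $\eta>0$ with
\begin{equation}\label{eta}
\phi(t)\le-\eta t^2,\qquad t\in\RR.
\end{equation}
We sharpen the peak repeatedly, each time adding singularities on a much smaller scale.

\begin{lem}\label{peak}
Let $m\ge0$ be an integer and $\varepsilon>0$.

\noindent (i) There is a peaked $\phi\in\mathcal G_{2m}$ with $b=0$ in (\ref{class}) and $K(\phi)>\Lambda^m-\varepsilon$.

\noindent (ii) There is a peaked $\phi\in\mathcal G_{2m+1}$ with $K(\phi)>2\Lambda^m-\varepsilon$.
\end{lem}

\pf Define
$$
\chi_1(s)=s+\log|1-s|,\qquad \chi_2(s)=\frac{\Lambda-1}2\log|1-s^2|.
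$$
Both functions are at most $s^2/2$. For $\chi_1$ this follows from $\log|y|\le(y^2-1)/2$, and for $\chi_2$ it follows from (\ref{tangent}). Both vanish at $0$ and are $o(s^2)$ as $|s|\to\infty$. Also, $-\chi_1''(0)=1$ and $-\chi_2''(0)=\Lambda-1$.

Let $\phi\in\mathcal G_k$ be peaked, $K=K(\phi)$, $0<\theta<1$ and $i\in\{1,2\}$. For $\delta>0$, put
$$
\phi_\delta(t)=\phi(t)+\theta K\delta^2\chi_i(t/\delta).
$$
Choose $t_0>0$ such that $\phi(t)<-\theta Kt^2/2$ for $0<|t|\le t_0$. Then $\phi_\delta(t)<0$ for these $t$ and every $\delta$. If $\delta$ is small, then $\theta K\chi_i(s)<\eta s^2$ for $|s|\ge t_0/\delta$, so (\ref{eta}) gives $\phi_\delta(t)<0$ for $|t|\ge t_0$ as well. We can choose such a $\delta$ so that the new singularities differ from the old ones and their coefficients are rational.

Thus $\phi_\delta\in\mathcal G_{k+i}$ is peaked. We have $K(\phi_\delta)=(1+\theta)K$ if $i=1$, and $K(\phi_\delta)=(1+\theta(\Lambda-1))K$ if $i=2$. Start from $-t^2/2$ and take $\theta$ close to $1$. Then $m$ steps with $i=2$ give (i), and one further step with $i=1$ gives (ii).\eop

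\begin{lem}\label{realize}
Let $\phi\in\mathcal G_k$ be peaked and $p>0$. There are centered Gaussian random vectors $(X_1,\dots,X_{k+2})$ and products $W=\prod_{j=2}^{k+2}X_j^{2m_j}$, $m_j\in\mathbb{N}$, for which
$$
\frac{E[|X_1|^pW]}{E[|X_1|^p]E[W]}
$$
is arbitrarily close to $K(\phi)^{-p/2}$. If $b=0$, then $X_{k+2}$ can be taken independent of $X_1$, and the assertion also holds for $-1<p<0$.
\end{lem}

\pf Let $U,V$ be independent standard Gaussian random variables. Let $M$ be a positive even integer, and let $N\in\mathbb{N}$ be such that all $N\beta_j$ are even integers. Define
$$
X_1=U+b\sqrt{N/M}\,V,\qquad X_{j+1}=X_1-a_j\sqrt{N/M}\,V\quad(1\le j\le k),\qquad X_{k+2}=V,
$$
and $W=V^M\prod_{j=1}^kX_{j+1}^{N\beta_j}$.

By the symmetry $(U,V)\mapsto(-U,-V)$, we may restrict to $V>0$ when computing $E[|X_1|^pW]/E[W]$. Under the probability measure obtained by weighting with $V^M1_{\{V>0\}}$, the variable $U$ is still standard Gaussian and independent of $V$, and $V^2$ is chi-squared with $M+1$ degrees of freedom. So $V/\sqrt M\to1$ in every $L^q$, $q<\infty$, as $M\to\infty$. Hence, for fixed $N$,
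\begin{equation}\label{limit}
\lim_{M\to\infty}\frac{E[|X_1|^pW]}{E[W]}=\frac{\int_{\RR}|x|^pe^{N\phi(x/\sqrt N)}\,dx}{\int_{\RR}e^{N\phi(x/\sqrt N)}\,dx}.
\end{equation}
Here we used that $e^{N\phi(x/\sqrt N)}$ is proportional to $e^{-(x-b\sqrt N)^2/2}\prod_j|x-a_j\sqrt N|^{N\beta_j}$. If $b=0$, then $X_1=U$ and $W/V^M$ is a fixed polynomial in $U$ and $V/\sqrt M$, so (\ref{limit}) also holds for $-1<p<0$. In both cases, $E[|X_1|^p]\to E[|U|^p]$.

As $N\to\infty$, we have $N\phi(x/\sqrt N)\to-K(\phi)x^2/2$, while $N\phi(x/\sqrt N)\le-\eta x^2$ by (\ref{eta}). By dominated convergence, the right-hand side of (\ref{limit}) tends to $K(\phi)^{-p/2}E[|U|^p]$.\eop

\begin{thm}\label{sharp}
(i) Let $k$ be even and $n\ge k+2$. For each $p$ in the stated ranges, $\Lambda^{-kp/4}$ is the best constant in (\ref{pos}) and (\ref{neg}) that does not depend on $\alpha_2,\dots,\alpha_n$. This remains true if the $\alpha_j$ are restricted to even integers.

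\noindent (ii) For $n\ge3$ and $p>0$,
$$
\Lambda^{-(n-1)p/4}\le\kappa_n(p)\le
\begin{cases}
\Lambda^{-(n-2)p/4},& n\ \text{even},\\
2^{-p/2}\Lambda^{-(n-3)p/4},& n\ \text{odd}.
\end{cases}
$$
In particular, $\lim_{n\to\infty}\kappa_n(p)^{1/n}=\Lambda^{-p/4}$.
\end{thm}

\pf For (i), combine Lemma \ref{peak}(i) with Lemma \ref{realize}, and append independent components if $n>k+2$. The lower bound in (ii) is (\ref{pos}) with $k=n-1$. The upper bound follows from Lemmas \ref{peak} and \ref{realize} with $k=n-2$.\eop

\begin{rem}
The vectors in Lemma \ref{realize} have rank two. Adding small independent Gaussian variables to $X_2,\dots,X_n$ makes them nondegenerate and does not change their covariances with $X_1$. By continuity of the moments, Theorem \ref{sharp} also holds for nonsingular covariance matrices.
\end{rem}

\section{Sharp Cauchy-Schwarz type inequality for bivariate Gaussian random variables}

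Theorem \ref{sharp} gives $\Lambda^{-1}\le\kappa_3(2)\le1/2$. In this section, we show that the upper bound is the true value. Following \cite[Lemmas 2.5 and 4.1]{RS}, we treat the quadratic factor as a quadratic form and study its determinant.

\begin{lem}\label{CS}
Let $\alpha,\beta>0$, and let $(U,V)$ be a centered Gaussian pair with unit variances and correlation $\rho\in(-1,1)$. Write
$$
\langle Y\rangle=\frac{E[Y|U|^\alpha|V|^\beta]}{E[|U|^\alpha|V|^\beta]}.
$$
Then $\langle U^2\rangle>1/2$ and
\begin{equation}\label{cs}
\left(\langle UV\rangle-\frac\rho2\right)^2<\left(\langle U^2\rangle-\frac12\right)\left(\langle V^2\rangle-\frac12\right).
\end{equation}
Moreover,
\begin{equation}\label{ratio}
|\langle UV\rangle|<\frac{(\alpha+\beta+2)|\rho|+\sqrt{(\alpha-\beta)^2\rho^2+(2\alpha+1)(2\beta+1)}}2.
\end{equation}
\end{lem}

\pf Changing the sign of $V$ if necessary, we assume that $0\le\rho<1$.

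\noindent{\it Step 1.}\ \ Under the weighted measure, $(u,v)=(U,V)/\sqrt{1-\rho^2}$ has density proportional to
$$
|u|^\alpha|v|^\beta\exp\left(-\frac{u^2+v^2}2+\rho uv\right).
$$
For a monomial $f=u^iv^j$, integration by parts gives
$$
\langle(u^2-\rho uv)f\rangle=(\alpha+1+i)\langle f\rangle,\qquad \langle(v^2-\rho uv)f\rangle=(\beta+1+j)\langle f\rangle.
$$
Put $R=\langle uv\rangle$ and $S=\langle u^2v^2\rangle$. We get
\begin{equation}\label{second}
\langle u^2\rangle=\rho R+\alpha+1,\qquad\langle v^2\rangle=\rho R+\beta+1,
\end{equation}
as well as $S-\rho\langle uv^3\rangle=(\alpha+1)\langle v^2\rangle$ and $\langle uv^3\rangle-\rho S=(\beta+2)R$. Hence
$$
(1-\rho^2)S=(\alpha+\beta+3)\rho R+(\alpha+1)(\beta+1).
$$
Differentiation in $\rho$ gives $R'=S-R^2\ge0$, and $R(0)=0$. So $B:=\langle UV\rangle=(1-\rho^2)R$ is nonnegative and satisfies
\begin{equation}\label{riccati}
(1-\rho^2)B'=-B^2+(\alpha+\beta+1)\rho B+(\alpha+1)(\beta+1)(1-\rho^2).
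\end{equation}

\noindent{\it Step 2.}\ \ Define $\sigma=\alpha+\beta+1$, $\tau=(\alpha+\frac12)(\beta+\frac12)$, and
$$
D=B-\frac\rho2,\qquad Q=D^2-\sigma\rho D-\tau(1-\rho^2).
$$
Then (\ref{riccati}) becomes $(1-\rho^2)D'=-Q-\rho D+\frac\sigma2-\frac14$. At any $\rho\in(0,1)$ where $Q=0$, we have
\begin{eqnarray*}
(1-\rho^2)Q'&=&(2D-\sigma\rho)\left(\frac\sigma2-\frac14-\rho D\right)-\sigma(1-\rho^2)D+2\rho(D^2-\sigma\rho D)\\
&=&-\frac B2-\frac{\rho(2\sigma+1)(\sigma-1)}4\ <\ 0.
\end{eqnarray*}
Since $Q(0)=-\tau<0$, a first zero of $Q$ would have $Q'\ge0$. Thus $Q<0$ on $[0,1)$. Solving this quadratic inequality for $D$ gives (\ref{ratio}).

By (\ref{second}),
$$
\langle U^2\rangle-\frac12=\rho D+(1-\rho^2)\left(\alpha+\frac12\right),\qquad
\langle V^2\rangle-\frac12=\rho D+(1-\rho^2)\left(\beta+\frac12\right).
$$
The product of these two quantities equals $D^2-(1-\rho^2)Q$, which proves (\ref{cs}). In particular, $\langle U^2\rangle-\frac12$ never vanishes. It is positive at $\rho=0$, and hence on $[0,1)$.\eop

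\begin{thm}\label{half}
Let $\alpha,\beta>0$. Every centered Gaussian random vector $(X_1,X_2,X_3)$ satisfies
\begin{equation}\label{final}
E[X_1^2|X_2|^\alpha|X_3|^\beta]>\frac12\,E[X_1^2]\,E[|X_2|^\alpha|X_3|^\beta].
\end{equation}
No constant larger than $1/2$ is valid for all even integers $\alpha,\beta$. Thus $\kappa_3(2)=1/2$.
\end{thm}

\pf We may assume that $U=X_2$ and $V=X_3$ have unit variances. Write $X_1=Y+Z$, where $Y$ is a linear combination of $U$ and $V$, and $Z$ is centered and independent of $(U,V)$. With the weighted mean of Lemma \ref{CS}, we have $\langle X_1^2\rangle=\langle Y^2\rangle+E[Z^2]$. So it suffices to show that $\langle Y^2\rangle>\frac12E[Y^2]$ when $Y\ne0$.

If $|E[UV]|=1$, then $\langle Y^2\rangle=(\alpha+\beta+1)E[Y^2]$. Otherwise, Lemma \ref{CS} says that the quadratic form
$$
(x,y)\mapsto\langle(xU+yV)^2\rangle-\frac12E[(xU+yV)^2]
$$
is positive definite. This proves (\ref{final}). Optimality follows from Lemma \ref{peak}(ii) with $m=0$ and Lemma \ref{realize}.\eop

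\begin{rem}
(i) Let $\alpha=2m_2$ and $\beta=2m_3$, and let $\rho$ be the correlation of $X_2$ and $X_3$. The hypergeometric moment formula (cf. \cite[Section 4]{RS}) gives
$$
\frac{E[X_2^{2m_2}X_3^{2m_3}]}{E[X_2^{2m_2}]E[X_3^{2m_3}]}={}_2F_1\left(-m_2,-m_3;\frac12;\rho^2\right)\ge1+2m_2m_3\rho^2.
$$
So (\ref{final}) improves (\ref{three}) whenever $2m_2m_3\rho^2>1$. For $\rho$ sufficiently close to $0$, inequality (\ref{three}) is the stronger one.

\noindent (ii) Let $\alpha=\beta=2m$ and fix $0<|\rho|<1$. The right-hand side of (\ref{ratio}) equals $(2m+1)(1+|\rho|)-\frac12$. The moment ratio inequality of Russell and Sun \cite[Theorem 1.2]{RS2} bounds the same quantity by $(2m+1)(1+|\rho|)+o(1)$ as $m\to\infty$. Hence (\ref{ratio}) is sharper for large $m$.
\end{rem}

\end{document}
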